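\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{nas}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A sharp condition for a Wiener innovation of continuous time processes with periodically correlated increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrapolation theory in continuous time rests on the fact that a nondeterministic stationary process is driven by one Wiener innovation. We determine how much stationarity this requires. For a scalar mean-square continuous process, let $\omega(s)$ be the largest relative increase of the variance of a linear combination of its values under a time shift of size at most $s$. We prove that a nondeterministic process has a Wiener innovation, in the wide sense, if
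\[
\int_0^{1/2}\omega(s)^2\ln\frac1s\,\frac{ds}{s}<\infty .
\]
The condition is sharp. For every positive nondecreasing $\phi$ which violates it and has $\phi(s)/s$ nonincreasing, there is a real Gaussian process whose increments are periodically correlated, satisfy $\omega\le\phi$, and have a singular innovation. The multiplicity has a different threshold: it is at most one if $\liminf_{s\to0}\omega(s)\log_2(1/s)<1/\sqrt2$, and it can be infinite when $\omega(s)=O(1/\ln(1/s))$. For periodically correlated increments satisfying the integral condition we obtain a canonical representation with one noise and a periodic kernel, and the optimal estimates from the infinite past. The same condition is sharp for triangular factorization of bounded positive invertible operators on $L_2(\R)$.
\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Innovation, Multiplicity, Triangular Factorization, Mean Square Error

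\vspace{2ex}
\textbf{AMS 2010 subject classifications.} Primary: 60G12, 60G25. Secondary: 60G15, 47A68, 47L35, 62M20

\section*{Introduction}

This article concerns the prediction of a continuous time process $\xi(t)$ whose increments of order $d$ are periodically correlated. We ask when such a process is driven by a single white noise that can be recovered from its past.

For nondeterministic stationary processes this is always so, up to a perfectly predictable term, by the theorem of Hanner \cite{Hanner} and Karhunen \cite{Karhunen}; see also Kallianpur and Mandrekar \cite{KM}. That theorem and Krein's logarithmic criterion are the basis of classical extrapolation theory \cite{Rozanov}. Without stationarity, Hida \cite{Hida} and Cram\'er \cite{Cramer} showed that the innovation of a scalar process is described by a multiplicity and a chain of measures on the time axis. The multiplicity may be infinite and the measures may be singular.

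One way to retain a Wiener innovation is to perturb the covariance slightly. Gohberg and Krein \cite{GK} factorized positive invertible operators that differ from the identity by an operator of the Matsaev ideal, and Hitsuda \cite{Hitsuda} represented Gaussian processes equivalent to Brownian motion. Larson \cite{Larson} proved that positive invertible operators need not admit triangular factorization along a continuous chain; see also Davidson \cite{Davidson}. Bessonov \cite{Bessonov} factorized all bounded positive invertible Wiener--Hopf operators on the half-line. These positive results use either compactness of the perturbation or a difference kernel. A periodically correlated covariance usually has neither.

Periodically correlated processes in continuous time were introduced by Gladyshev \cite{Gladyshev}. Their prediction has been studied by passing to an infinite dimensional stationary process or sequence, as in Makagon, Miamee and Salehi \cite{MMS} and Dubovets'ka and Moklyachuk \cite{DM}. Luz and Moklyachuk \cite{LM}, whose paper is our starting point, applied this method to periodically correlated increments. Their sequence has one term per period, so it does not describe how information arrives within a period. Their formulas for a known spectral density also assume that its inverse has finite trace, which a nuclear density can satisfy only in finite dimension.

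We work with the scalar process itself. Its shift operators $S_h$ are not unitary; such operators were considered by Getoor \cite{Getoor}, and the uniformly bounded case by Tj{\o}stheim and Thomas \cite{TT}. We measure the departure from stationarity by
\[
\omega(s)=\sup_{|h|\le s}\|S_h\|^2-1 .
\]
This quantity vanishes for every stationary process, however rough its spectral density. Our main result is that a nondeterministic scalar mean-square continuous process has a Wiener innovation if
\begin{equation}\label{main}
\int_0^{1/2}\omega(s)^2\ln\frac1s\,\frac{ds}{s}<\infty
\end{equation}
(Theorem \ref{thmW}). A bound $\omega\le\phi$ by a modulus of continuity $\phi$ violating \eqref{main} is never enough, even for real Gaussian processes with periodically correlated increments (Theorem \ref{thmS}). Multiplicity one survives longer: it holds if $\omega(s)\le c/\ln(1/s)$ near zero with a small constant $c$, and can fail with a large one (Theorems \ref{thmM} and \ref{thmI}). For example, for nondeterministic processes the bound
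\[
\omega(s)\le\frac{1}{\ln(1/s)\,(\ln\ln(1/s))^{\gamma}},\qquad s\to0,
\]
guarantees multiplicity one for every $\gamma>0$, and guarantees a Wiener innovation exactly when $\gamma>1/2$. Condition \eqref{main} is weaker than Dini's condition. To our knowledge, the positive result is new already for $\omega(s)=O(s)$.

In Section 1 we introduce the innovation and the shift operators and prove the basic estimates. The multiplicity is bounded in subsection 2.1 and the Wiener innovation is obtained in subsection 2.2; neither result needs periodicity. Subsection 2.3 treats the extrapolation problem. In Section 3 we derive the factorization theorem and construct the processes that show sharpness.

\section{Continuous time processes, their innovations and shift operators}

Let $\zeta(t)$, $t\in\R$, be a centred, scalar, mean-square continuous process, and write $\|x\|^2=\E|x|^2$. Let $H$ be the closed complex span of its values, $H_t$ the closed span of $\{\zeta(u):u\le t\}$, and $H_{-\infty}=\bigcap_tH_t$. Denote by $P_t$ the orthogonal projection onto $H_t$. The process is \emph{nondeterministic} if $H_{-\infty}\ne H$ and \emph{regular} if $H_{-\infty}=\{0\}$.

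The formula $\Pi([t,t'))=P_{t'}-P_t$ defines a projection valued measure on $\R$. Put $\mu_x(Q)=\|\Pi(Q)x\|^2$. The \emph{multiplicity} of $\zeta$ is the supremum of the numbers $M$ for which there are $x_1,\dots,x_M\in H$ and a nonzero measure $\mu$ with
\begin{equation}\label{mult}
\langle\Pi(Q)x_i,x_j\rangle=\delta_{ij}\,\mu(Q)\quad\text{for all Borel sets }Q .
\end{equation}
The innovation is called \emph{singular} if every $\mu_x$ is singular with respect to Lebesgue measure.

\begin{ozn}
A \emph{Wiener innovation} of $\zeta$ is a process $W(t)\in H$ with orthogonal increments such that $\E|W(t')-W(t)|^2=|t'-t|$ and
\[
H_t=H_{-\infty}\oplus\overline{\operatorname{span}}\{W(u)-W(u'):u,u'\le t\},\qquad t\in\R .
\]
\end{ozn}

A Wiener innovation amounts to a unitary operator $\mathcal U:H\ominus H_{-\infty}\to L_2(\R)$ that turns each $\Pi(Q)$ into multiplication by $1_Q$. By the spectral theorem, it exists if and only if the multiplicity is one and $\Pi$ has the same null sets as Lebesgue measure.

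If $\zeta$ is real, complex conjugation commutes with $\Pi$, so $\mathcal U$ turns it into a map $y\mapsto u\bar y$ with $|u|=1$. Multiplying $\mathcal U$ by $u^{-1/2}$ makes $W$ real. Thus for a real Gaussian process $W$ can be taken to be a Brownian motion.

\begin{ozn}
The \emph{shift modulus} $\omega(s)$, $s>0$, of the process $\zeta$ is the least number in $[0,\infty]$ such that
\[
\E\Big|\sum_jc_j\zeta(t_j+h)\Big|^2\le(1+\omega(s))\,\E\Big|\sum_jc_j\zeta(t_j)\Big|^2
\]
for all finite sums and all $|h|\le s$. If no finite number works, $\omega(s)=\infty$.
\end{ozn}

In the rest of this section $\omega$ is finite at some point. Since $1+\omega$ is submultiplicative, $1+\omega(s)\le Ce^{Cs}$ for all $s$. Hence $S_h\zeta(t)=\zeta(t+h)$ defines a strongly continuous group of bounded operators on $H$, and
\begin{equation}\label{shift}
S_hH_t=H_{t+h},\qquad S_{-h}^*H_t^\perp=H_{t+h}^\perp .
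\end{equation}
The set of jumps of $P_t$ is countable, since $H$ is separable, and translation invariant by \eqref{shift}. So it is empty. Finiteness of $\omega$ is therefore a nondegeneracy assumption: it excludes, for instance, a periodic train of disjoint pulses with independent amplitudes.

Write $\omega=\omega(|h|)$. The spectrum of $|S_h|$ lies between $(1+\omega)^{-1/2}$ and $(1+\omega)^{1/2}$, so the polar decomposition gives
\begin{equation}\label{polar}
\|S_h-S_{-h}^*\|=\big\||S_h|-|S_h|^{-1}\big\|\le\omega .
\end{equation}
If $J=[t,t')$ and $v\in\Pi(J)H$, then $\|v\|=\dist(v,H_t)$ and $\|\Pi(J+h)S_hv\|=\dist(S_hv,S_hH_t)$. Consequently
\begin{equation}\label{block}
(1+\omega)^{-1}\|v\|^2\le\|\Pi(J+h)S_hv\|^2\le(1+\omega)\|v\|^2 .
\end{equation}

We use the standard logarithmic bound for triangular truncation \cite{KP}. If $\{\Pi_k\}$ and $\{\Pi'_k\}$ are two families of $N$ mutually orthogonal projections, then for every bounded operator $X$
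\begin{equation}\label{trunc}
\Big\|\sum_{j<k}\Pi'_jX\Pi_k\Big\|\le\lceil\log_2N\rceil\,\|X\| .
\end{equation}
To see this, number the projections from $0$ and group the pairs $j<k$ by the leading binary digit in which they differ. Each group gives an orthogonal sum of compressions of $X$.

The next lemma says that an approximate eigenvector of the shifts has an approximately shift invariant measure $\mu_x$.

\begin{lema}\label{lemC}
Let $t_0<\dots<t_N$ and $J_k=[t_{k-1},t_k)$. For $x\in H$, $h\in\R$ and $|c|=1$,
\[
\Big(\sum_{k=1}^N\big(\|\Pi(J_k+h)x\|-\|\Pi(J_k)x\|\big)^2\Big)^{1/2}
\le\|S_hx-cx\|+\Big(\lceil\log_2(N+2)\rceil+\frac12\Big)\omega(|h|)\|x\| .
\]
\end{lema}

\begin{proof}
Put $\Pi_k=\Pi(J_k)$, $\Pi_0=P_{t_0}$ and $\Pi_{N+1}=I-P_{t_N}$. Define $\Pi'_k$ in the same way from the points $t_k+h$, and let $D=\sum_k\Pi'_kS_h\Pi_k$. By \eqref{shift}, $\Pi'_jS_h\Pi_k=0$ for $j>k$ and $\Pi'_jS_{-h}^*\Pi_k=0$ for $j<k$. Therefore
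\[
S_h-D=\sum_{j<k}\Pi'_j(S_h-S_{-h}^*)\Pi_k .
\]
By \eqref{polar} and \eqref{trunc},
\[
\Big(\sum_k\big(\|\Pi'_kx\|-\|\Pi'_kDx\|\big)^2\Big)^{1/2}\le\|cx-Dx\|
\le\|S_hx-cx\|+\lceil\log_2(N+2)\rceil\,\omega(|h|)\|x\| .
\]
For $1\le k\le N$, \eqref{block} shows that $\|\Pi'_kDx\|=\|\Pi'_kS_h\Pi_kx\|$ differs from $\|\Pi_kx\|$ by at most $\frac12\omega(|h|)\|\Pi_kx\|$. The triangle inequality finishes the proof.
\end{proof}

Because of the logarithm in Lemma \ref{lemC}, we use the doubly exponential scales
\[
\delta_n=2^{-2^n},\qquad\delta_{n+1}=\delta_n^2,\qquad n\ge0 .
\]
The integral of $\ln(1/s)/s$ over $[\delta_{n+1},\delta_n]$ equals $\frac32(\ln2)^24^n$. Hence, for a finite nondecreasing function $\omega$, condition \eqref{main} is equivalent to
\begin{equation}\label{series}
\sum_{n}\eta_n^2<\infty,\qquad\eta_n=2^n\omega(\delta_n) .
\end{equation}

The last lemma of this section is a quantitative version of the Hellinger criterion of Kakutani \cite{Kakutani} and Kabanov, Liptser and Shiryaev \cite{KLS}. Jayram \cite{Jayram} proved an inequality of the same kind.

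\begin{lema}\label{lemH}
Let $\mu$ be a finite measure on $[0,1)$. Let $p_n$ equal $\mu(J)/\delta_n$ on each interval $J=[(k-1)\delta_n,k\delta_n)$, and put $h_n^2=\int_0^1(\sqrt{p_{n+1}}-\sqrt{p_n})^2dt$. If $\sum h_n^2<\infty$, then $\mu$ has a density $p$, and
\[
\|p-p_m\|_{L_1}^2\le8\,\mu([0,1))\sum_{n\ge m}h_n^2 .
\]
\end{lema}

\begin{proof}
Let $\Phi(u)=(u-1)^2/(u+1)$. Since $(\sqrt u+\sqrt v)^2\le(1+u)(1+v)$ for $u,v\ge0$,
\[
\Phi(v)-\Phi(u)-\Phi'(u)(v-u)=\frac{4(v-u)^2}{(1+u)^2(1+v)}\le4(\sqrt v-\sqrt u)^2 .
\]
On the set $\{p_m>0\}$ take $u=p_k/p_m$ and $v=p_{k+1}/p_m$, where $k\ge m$; off this set all these $p_k$ vanish. Multiply by $p_m$ and integrate. The linear term disappears because $(p_k)$ is a martingale. Summing over $m\le k<n$ gives
\[
\int\frac{(p_n-p_m)^2}{p_n+p_m}\,dt\le4\sum_{k\ge m}h_k^2 .
\]
By the Cauchy--Schwarz inequality, $\|p_n-p_m\|_{L_1}^2\le8\mu([0,1))\sum_{k\ge m}h_k^2$. So $p_n$ converges in $L_1$, and the integral of its limit over each dyadic interval $J$ equals $\mu(J)$.
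\end{proof}

\section{Innovation and extrapolation for processes with a small shift modulus}

Translating the time origin does not change $\omega$. We use this to reduce statements about $\Pi$ to the interval $[0,1)$.

\subsection{The multiplicity of the innovation}

\begin{thm}\label{thmM}
Let $\zeta$ be a centred scalar mean-square continuous process with
\[
c=\liminf_{s\to0}\omega(s)\log_2\frac1s<1 .
\]
Then its multiplicity is at most $(1-c^2)^{-1}$. In particular, it is at most one if $c<1/\sqrt2$.
\end{thm}

\begin{proof}
Let $x_1,\dots,x_M$ satisfy \eqref{mult}. After projecting, translating and normalizing, we may assume that $x_i\in\Pi([0,1))H$ and $\mu([0,1))=1$. Let $\sigma\to0$ along a sequence on which the lower limit is attained, and put
\[
\ell=\log_2\frac1\sigma,\qquad\rho=\frac\sigma\ell,\qquad N=\Big\lceil\frac{\ell^3}\sigma\Big\rceil,\qquad
R=\frac1\rho\int_0^\infty e^{-s/\rho}S_s\,ds .
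\]
The integral converges strongly for small $\sigma$, and $R\to I$ strongly. For $u\le t$,
\[
R\zeta(u)-e^{(u-t)/\rho}R\zeta(t)=\frac1\rho\int_u^te^{-(v-u)/\rho}\zeta(v)\,dv\in H_t .
\]
Hence $(I-P_t)RP_t$ has rank at most one.

Let $J_k=[(k-1)/N,k/N)$ and $\Pi_k=\Pi(J_k)$ for $1\le k\le N$. Set
\[
R'=\sum_{j>k}\Pi_jR\Pi_k,\qquad R''=\sum_{j\le k}\Pi_jR\Pi_k .
\]
Each $\Pi_jR'$ has rank at most one. The vectors $\Pi_jx_1,\dots,\Pi_jx_M$ are orthogonal with squared norm $\mu(J_j)$, so the sum of their squared distances to any line through the origin is at least $(M-1)\mu(J_j)$. Summing over $j$, we get
\begin{equation}\label{lower}
M-1\le\sum_{i=1}^M\|x_i-R'x_i\|^2\le\sum_{i=1}^M\big(\|x_i-Rx_i\|+\|R''\|\big)^2 .
\end{equation}

If $s\ge1/N$ and $j\le k$, then $\Pi_jS_{-s}^*\Pi_k=0$ by \eqref{shift}. By \eqref{polar} and \eqref{trunc}, adding $1$ for the diagonal,
\[
\Big\|\sum_{j\le k}\Pi_jS_s\Pi_k\Big\|\le(\lceil\log_2N\rceil+1)\,\omega(s),\qquad s\ge1/N .
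\]
For $s<1/N$ the same bound holds with $\|S_s\|$ in place of $\omega(s)$. Split the integral defining $R$ at $1/N$ and at $\sigma$. Since $1/(N\rho)\le\ell^{-2}$ and $\sigma/\rho=\ell$,
\[
\|R''\|\le(\lceil\log_2N\rceil+1)\big(C\ell^{-2}+\omega(\sigma)+Ce^{-\ell/2}\big)\longrightarrow c .
\]
Now \eqref{lower} gives $M-1\le Mc^2$.
\end{proof}

\subsection{Existence of a Wiener innovation}

\begin{thm}\label{thmW}
Let $\zeta$ be a nondeterministic centred scalar mean-square continuous process whose shift modulus satisfies \eqref{main}. Then $\zeta$ has a Wiener innovation.
\end{thm}

\begin{proof}
By \eqref{series}, $\omega(\delta_n)\log_2(1/\delta_n)=\eta_n\to0$. So the multiplicity is one by Theorem \ref{thmM}. It remains to show that $\Pi$ and Lebesgue measure have the same null sets in $[0,1)$.

\emph{Step 1: an estimate of $\mu_x$.} Fix $x\in H$ with $\|x\|=1$ and $\lambda\in\R$, and put
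\[
\theta_n=\sup_{|h|\le\delta_n}\|S_hx-e^{i\lambda h}x\| .
\]
Let $p_n$ and $h_n$ be defined from $\mu_x$ as in Lemma \ref{lemH}. Fix $n$, put $r=1/\delta_n$, and let $a_k=\|\Pi([(k-1)\delta_{n+1},k\delta_{n+1}))x\|$ for $k\in\mathbb Z$. Apply Lemma \ref{lemC} with $N=r^2$. Since $\lceil\log_2(N+2)\rceil+\frac12\le4\cdot2^n$,
\[
\sum_{k=1}^{r^2}(a_{k+j}-a_k)^2\le(\theta_n+4\eta_n)^2,\qquad|j|<r .
\]
Divide the indices $1,\dots,r^2$ into $r$ consecutive blocks of length $r$. Let $\bar a_k$ be the root mean square of the $a_l$ over the block containing $k$. By the triangle inequality in $\R^r$, $(a_k-\bar a_k)^2\le r^{-1}\sum_l(a_k-a_l)^2$, where $l$ runs over that block. Thus
\[
h_n^2=\sum_{k=1}^{r^2}(a_k-\bar a_k)^2\le\frac1r\sum_{|j|<r}\sum_{k=1}^{r^2}(a_{k+j}-a_k)^2\le2(\theta_n+4\eta_n)^2 .
\]
If $\sum\theta_n^2<\infty$, Lemma \ref{lemH} shows that $\mu_x$ has a density $p$ on $[0,1)$, and
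\begin{equation}\label{tv}
\|p-p_m\|_{L_1}\le4\Big(\sum_{n\ge m}\theta_n^2\Big)^{1/2}+16\Big(\sum_{n\ge m}\eta_n^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: $\Pi$ is absolutely continuous.} The vectors $x=\int_0^uS_sv\,ds$, with $v\in H$ and $u>0$, are dense in $H$ and satisfy $\|S_hx-x\|=O(|h|)$. By Step 1 with $\lambda=0$, the projection $\Pi(Q)$ annihilates them whenever $Q\subset[0,1)$ has Lebesgue measure zero. Hence $\Pi(Q)=0$.

\emph{Step 3: $\Pi$ charges every set of positive measure.} First, $\Pi([t,t'))\ne0$ for $t<t'$. Otherwise $H_t=H_{t'}$, all the spaces $H_u$ coincide by \eqref{shift}, and $H_{-\infty}=H$.

Suppose that $\Pi(Q)=0$ for a set $Q\subset(0,1)$ of positive measure, and let $t_0\in Q$ be a density point of $Q$. For large $m$ put $\ell=1000\,\delta_m$ and $J=[t_0-\ell,t_0+2\ell)$. Then $J\subset(0,1)$ and $\omega(\ell)\le1$. We construct an approximate eigenvector of the shifts with a fixed share of its mass in $J$.

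Choose a unit vector $v\in\Pi([t_0,t_0+\ell))H$. With $\chi(s)=(1-|s|/\ell)_+$, define
\[
y_\lambda=\int\chi(s)e^{-i\lambda s}S_sv\,ds,\qquad z_\lambda=-\int\chi'(s)e^{-i\lambda s}S_sv\,ds .
\]
For $|s|\le\ell$ we have $\|S_sv\|^2\le2$ and, by \eqref{block}, $\|\Pi(J)S_sv\|^2\ge1/2$. Plancherel's theorem gives
\[
\int\big(\|y_\lambda\|^2+\ell^2\|z_\lambda\|^2\big)d\lambda\le\frac{32\pi\ell}3,\qquad
\int\|\Pi(J)y_\lambda\|^2d\lambda\ge\frac{2\pi\ell}3 .
\]
So there is $\lambda$ with $y_\lambda\ne0$ and $\|y_\lambda\|^2+\ell^2\|z_\lambda\|^2\le16\|\Pi(J)y_\lambda\|^2$. Put $x=y_\lambda/\|y_\lambda\|$. The derivative of $e^{-i\lambda h}S_hy_\lambda$ with respect to $h$ is $e^{-i\lambda h}S_hz_\lambda$, and $\|z_\lambda\|\le4\|y_\lambda\|/\ell$. Hence
\[
\mu_x(J)\ge\frac1{16},\qquad\|S_hx-e^{i\lambda h}x\|\le\frac{6|h|}\ell\quad(|h|\le\ell).
\]
In particular $(\sum_{n\ge m}\theta_n^2)^{1/2}\le12/1000$. Since $\mu_x(Q)=0$ and $p_m\le1/\delta_m$, estimate \eqref{tv} yields
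\[
\frac1{16}\le\mu_x(J\setminus Q)\le\frac{|J\setminus Q|}{\delta_m}+\frac{48}{1000}+16\Big(\sum_{n\ge m}\eta_n^2\Big)^{1/2}.
\]
As $m\to\infty$, the right side tends to $48/1000<1/16$, a contradiction.
\end{proof}

\subsection{Extrapolation problem for periodically correlated increments}

Fix $T>0$ and positive integers $d$ and $\tau$. Let $\xi(t)$ be a centred scalar mean-square continuous process, and put
\begin{equation}\label{incr}
\zeta(t)=\xi^{(d)}(t,\tau T)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T).
\end{equation}
Assume that these increments are \emph{periodically correlated}, that is, $\E\zeta(t+u)\overline{\zeta(t)}$ has period $T$ in $t$. Its Fourier coefficients are
\[
R_k(u)=\frac1T\int_0^Te^{-2\pi ikt/T}\,\E\zeta(t+u)\overline{\zeta(t)}\,dt .
\]
Write $R_0(u)=\int e^{i\lambda u}F_0(d\lambda)$, and let $f_0$ be the density of the absolutely continuous part of the mean spectral measure $F_0$.

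We estimate $A\xi=\int_0^\infty a(t)\xi(t)dt$ from the observations $\xi(t)$, $t<0$, assuming that $\int_0^\infty(1+t)^d|a(t)|dt<\infty$. Put $b(t)=0$ for $t<0$ and
\[
b(t)=\sum_{k\ge0}\binom{k+d-1}{k}a(t+k\tau T),\qquad t\ge0 .
\]
We use the decomposition of Luz and Moklyachuk \cite[Lemma 2.1]{LM}:
\begin{equation}\label{decomp}
A\xi=\int_0^\infty b(t)\zeta(t)dt-V\xi,\quad
V\xi=\int_{-d\tau T}^0\sum_{l=0}^d(-1)^l\binom dl b(t+l\tau T)\,\xi(t)dt .
\end{equation}
For compactly supported $a$ this is a change of variables. The general case follows by truncation, since $\|\xi(t)\|=O(t^d)$ as $t\to\infty$ and $\|b\|_{L_1}\le C\int(1+t)^d|a(t)|dt$. The term $V\xi$ is observed. As in \cite{LM}, the admissible estimates are $x-V\xi$ with $x\in H_0$, where $H_0$ is generated by the past increments.

\begin{thm}\label{thmE}
Let the periodically correlated increments \eqref{incr} satisfy \eqref{main}. They are nondeterministic if and only if
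\begin{equation}\label{krein}
\int_{\R}\frac{\ln f_0(\lambda)}{1+\lambda^2}\,d\lambda>-\infty .
\end{equation}
If \eqref{krein} fails, $A\xi$ can be estimated without error. If \eqref{krein} holds, there are a Wiener innovation $W$ and functions $g(t,\cdot)\in L_2(\R)$, vanishing on $(t,\infty)$, such that
\begin{equation}\label{canon}
\xi^{(d)}(t,\tau T)=\zeta_0(t)+\int_{-\infty}^tg(t,s)\,dW(s),\qquad g(t+T,\cdot+T)=g(t,\cdot).
\end{equation}
Here $\zeta_0(t)\in H_{-\infty}$, and $\zeta_0\equiv0$ exactly when $F_0$ is absolutely continuous. With $G=\int_0^\infty b(t)g(t,\cdot)dt\in L_2(\R)$, the optimal estimate and its mean square error are
\[
\widehat A\xi=\int_{-\infty}^0G(s)\,dW(s)+\int_0^\infty b(t)\zeta_0(t)dt-V\xi,\qquad
\E|A\xi-\widehat A\xi|^2=\int_0^\infty|G(s)|^2ds .
\]
\end{thm}

\begin{proof}
The operator $S_T$ is unitary, so the group $S_h$ is uniformly bounded. The norm $\|x\|_*^2=T^{-1}\int_0^T\|S_hx\|^2dh$ is therefore equivalent to the original one and defines the same spaces $H_t$; compare \cite{TT}. In this norm $\zeta$ is stationary with spectral measure $F_0$. A stationary process is nondeterministic if and only if \eqref{krein} holds, and it is then regular if and only if its spectral measure is absolutely continuous \cite[Chapter III]{Rozanov}. This proves the assertions on $H_{-\infty}$. If \eqref{krein} fails, then $H_0=H$, and \eqref{decomp} gives an estimate without error.

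Under \eqref{krein}, Theorem \ref{thmW} provides a Wiener innovation. Keep its increments on $[0,T]$, and redefine the increments on $[jT,(j+1)T]$ as their images under $S_T^j$. Since $S_T$ is unitary and $S_T\Pi(Q)=\Pi(Q+T)S_T$, the result is again a Wiener innovation. It satisfies $S_T\int y(s)dW(s)=\int y(s-T)dW(s)$. Expanding $\zeta(t)\in H_t$ and applying $S_T$ gives \eqref{canon}. Finally, substitute \eqref{canon} into \eqref{decomp} and project the integral of $b\zeta$ onto $H_0$.
\end{proof}

Condition \eqref{main} can be checked from the cyclic spectra. For a finite sum $x=\sum c_j\zeta(t_j)$, let $m_k(x)$ be the $k$th Fourier coefficient of the nonnegative periodic function $h\mapsto\E|\sum c_j\zeta(t_j+h)|^2$. Let $\gamma_k$ be the least constant such that $|m_k(x)|\le\gamma_km_0(x)$ for all such sums. Always $\gamma_k\le1$, and $\gamma_k=0$ if $R_k\equiv0$.

If each $R_k$ has a spectral density $f_k$, then with $P(\lambda)=\sum c_je^{i\lambda t_j}$ we have $m_k(x)=\int P(\lambda)\overline{P(\lambda-2\pi k/T)}f_k(\lambda)d\lambda$. So $\gamma_k$ is at most the essential supremum of the spectral coherence
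\[
|f_k(\lambda)|\big/\sqrt{f_0(\lambda)f_0(\lambda-2\pi k/T)} .
\]

\begin{nas}
Suppose that $\sum_k\gamma_k\ln(2+|k|)<\infty$, as is the case when only finitely many $R_k$ are nonzero. Suppose also that $\|x\|^2\ge c\,m_0(x)$ for some $c>0$ and all finite sums $x$, as is the case when $\sum_{k\ne0}\gamma_k<1$. Then \eqref{main} holds and Theorem \ref{thmE} applies.
\end{nas}

\begin{proof}
Summing the Fourier series gives $\omega(s)\le c^{-1}\sum_k\gamma_k\min(2,2\pi|k|s/T)$. In the space $L_2$ on $(0,1/2)$ with weight $\ln(1/s)/s$, the $k$th minimum has norm $O(\ln(2+|k|))$. Apply Minkowski's inequality.
\end{proof}

\section{Sharpness of the conditions}

Let $\cL_t\subset L_2(\R)$ consist of the functions vanishing on $(t,\infty)$, and let $U_hy(t)=y(t-h)$. For a bounded operator $K$ on $L_2(\R)$ put
\[
\omega_K(s)=\sup_{|h|\le s}\|U_{-h}KU_h-K\|,\qquad\Lip K=\sup_{s>0}\frac{\omega_K(s)}s .
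\]
A \emph{triangular factorization} of $K$ is a representation $K=F^*F$ with $F$ bounded, invertible, and such that $F\cL_t=\cL_t$ for all $t$.

We take $T=1$ in the proofs; other periods follow by rescaling time. Let $K$ be bounded, positive and invertible, and let $B$ be a Brownian motion on $\R$. Define
\begin{equation}\label{proc}
X(y)=\int(K^{1/2}y)\,dB,\qquad
\xi(t)=X\Big(\frac{(t-\cdot)^{d-1}}{(d-1)!}\big(1_{(-\infty,t]}-1_{(-\infty,0]}\big)\Big).
\end{equation}
For $K=I$ the process $\xi$ is the $d$-fold integral of white noise. If $K$ preserves real functions, $\xi$ is real Gaussian. If $K$ commutes with $U_1$, its $d$th increments are periodically correlated.

\begin{lema}\label{lemK}
The increments $\zeta(t)=\xi^{(d)}(t,\tau)$ of the process \eqref{proc} are regular, with $H_t=X(\cL_t)$ and $\omega\le\|K^{-1}\|\,\omega_K$. They have a Wiener innovation if and only if $K$ has a triangular factorization.
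\end{lema}

\begin{proof}
We have $\zeta(t)=X(\beta(t-\cdot))$, where $\beta$ is the $d$-fold convolution of $1_{[0,\tau)}$. If $y\in L_2$ and $y*1_{[0,\tau)}$ vanishes on $(-\infty,t]$, then $y$ is $\tau$-periodic there and hence vanishes there. Applying this $d$ times shows that the functions $\beta(u-\cdot)$, $u\le t$, span $\cL_t$. Since $X$ is an isomorphism onto its range, $H_t=X(\cL_t)$, $H=X(L_2)$ and $H_{-\infty}=\{0\}$. The bound on $\omega$ follows from $S_hX(y)=X(U_hy)$ and $\|X(y)\|^2=\langle Ky,y\rangle$.

A Wiener innovation gives the factor $F=\mathcal UX$. Conversely, a factor $F$ gives the unitary operator $\mathcal U=FX^{-1}$.
\end{proof}

Theorem \ref{thmW} now yields a factorization theorem that assumes neither compactness nor periodicity.

\begin{nas}\label{corF}
A bounded positive invertible operator $K$ on $L_2(\R)$ has a triangular factorization if $\omega_K$ satisfies \eqref{main}.
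\end{nas}

Our examples are limits of products of almost isometric triangular operators. Call a bounded invertible operator $F$ a \emph{filter} if it preserves real functions, commutes with $U_1$, and satisfies $F\cL_t=\cL_t$ for all $t$. From now on $C$ denotes absolute constants, and $\|x\|_1=\|x\|+\|x'\|$ is the norm of the Sobolev space $W_2^1(\R)$.

\begin{lema}\label{lemP}
Let $F_n$, $n\ge1$, be filters with $e^{-\varepsilon_n}\le F_n^*F_n\le e^{\varepsilon_n}$ and $\Lip F_n\le\Lambda_n$, where $\sum\varepsilon_n\le\varepsilon\le1$ and $\Lambda_{n+1}\ge2\Lambda_n$. Put $Y_n=F_n\cdots F_1$, $Y_0=I$ and $\Lambda_0=0$. Then $\Lip Y_n\le C\Lambda_n$, and $Y_n^*Y_n$ converges in norm to an operator $K$ with $e^{-\varepsilon}\le K\le e^\varepsilon$ and
\begin{equation}\label{mod}
\omega_K(s)\le C\Big(\Lambda_ns+\sum_{k>n}\varepsilon_k\Big),\qquad n\ge0 .
\end{equation}
Suppose that functions $z_n\in L_2$, $n\ge m-1$, satisfy $\Sigma=\sum_{n\ge m}\|F_nz_{n-1}-z_n\|<\infty$. Then $y=\lim Y_n^{-1}z_n$ exists and $\|y-Y_{m-1}^{-1}z_{m-1}\|\le2\Sigma$. For two such sequences and any interval $J=[t,t')$, the increments of the process \eqref{proc} satisfy
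\begin{equation}\label{lim}
\langle\Pi(J)X(y),X(\tilde y)\rangle=\lim_{n\to\infty}\int_Jz_n\overline{\tilde z_n}\,dt .
\end{equation}
\end{lema}

\begin{proof}
Every product of consecutive $F_k$, and its inverse, has norm at most $e^{1/2}<2$. The product rule gives $\Lip Y_n\le C\Lambda_n$ and $\Lip K_n\le C\Lambda_n$, where $K_n=Y_n^*Y_n$. Also $e^{-\varepsilon_n}K_{n-1}\le K_n\le e^{\varepsilon_n}K_{n-1}$, so $\|K_n-K_{n-1}\|\le C\varepsilon_n$. This proves the convergence, the bounds on $K$, and \eqref{mod}.

The identity $Y_n^{-1}z_n-Y_{n-1}^{-1}z_{n-1}=Y_n^{-1}(z_n-F_nz_{n-1})$ gives the assertions on $y$, and also $\|Y_ny-z_n\|\to0$. For any $y\in L_2$, since $K_n\to K$ and $Y_n\cL_t=\cL_t$,
\[
\dist(X(y),H_t)^2=\lim_n\inf_{v\in\cL_t}\|Y_n(y-v)\|^2=\lim_n\int_t^\infty|Y_ny|^2du .
\]
Subtracting these identities for $t$ and $t'$ and polarizing gives \eqref{lim}.
\end{proof}

The next lemma rotates rapid oscillations into one another by a filter that is almost isometric. It uses an analytic function whose real part varies by $1$ while its imaginary part stays small. The same phenomenon, the unboundedness of triangular truncation, underlies the similarity theory of nests \cite{Larson,Davidson}.

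Put $q_0=1$ and $q_\nu(t)=\sqrt2\cos2\pi\nu t$ for positive integers $\nu$. The same symbols denote the corresponding multiplication operators.

\begin{lema}\label{lemR}
Let $N\ge64$ and $1\le r\le N^{1/6}$ be integers, and let $0\le\vartheta\le\pi/2$. Let $\nu_1,\dots,\nu_r,\nu'_1,\dots,\nu'_r$ be distinct nonnegative integer multiples of $N$, with maximum $\nu^*$. There is a filter $F$ such that
\[
e^{-C\vartheta/\ln N}\le F^*F\le e^{C\vartheta/\ln N},\qquad\Lip F\le Cr\nu^*,
\]
and, for all $x\in W_2^1(\R)$ and $k\le r$,
\[
\big\|F(xq_{\nu_k})-x(q_{\nu_k}\cos\vartheta+q_{\nu'_k}\sin\vartheta)\big\|\le CN^{-1/6}\|x\|_1 .
\]
\end{lema}

\begin{proof}
Write $m(D)$ for the Fourier multiplier with symbol $m$. Let $L=\frac13\ln N\ge1$ and
\[
\psi(\lambda)=\frac1L\int_{N^{1/3}}^{N^{2/3}}\frac{d\alpha}{\alpha-i\lambda},\qquad\Psi=\psi(D).
\]
The multiplier with symbol $(\alpha-i\lambda)^{-1}$ is $y\mapsto\int_0^\infty e^{-\alpha u}y(\cdot+u)du$. Hence $\Psi$ preserves real functions and maps each $\cL_t$ into itself. Directly from the integral,
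\begin{equation}\label{psi}
|\psi(\lambda)|\le\min\Big(1,\frac{N^{2/3}}{|\lambda|}\Big),\qquad|\psi(\lambda)-1|\le\frac{|\lambda|}{N^{1/3}},\qquad|\operatorname{Im}\psi(\lambda)|\le\frac\pi{2L}.
\end{equation}
Define
\[
\Gamma=\sum_{k=1}^r\big(q_{\nu'_k}\Psi q_{\nu_k}-q_{\nu_k}\Psi q_{\nu'_k}\big),\qquad F=e^{\vartheta\Gamma}.
\]
Both $F$ and $F^{-1}$ preserve real functions, commute with $U_1$ and map each $\cL_t$ into itself. So $F$ is a filter.

\emph{Norm estimates.} Let $|m|\le|\psi|$. By Plancherel's theorem,
\[
\sum_k\big\||m|^{1/2}(D)\,q_{\nu_k}y\big\|^2\le\|y\|^2\sup_\lambda\sum_{k,\pm}|m(\lambda\pm2\pi\nu_k)| .
\]
At most two of the $2r$ arguments lie in $(-\pi N,\pi N)$. By \eqref{psi}, the others contribute at most $2r/(\pi N^{1/3})\le N^{-1/6}$. The same holds with $\nu'_k$ in place of $\nu_k$. The Cauchy--Schwarz inequality gives
\[
\Big\|\sum_kq_{\nu'_k}m(D)q_{\nu_k}\Big\|\le2\sup|m|+N^{-1/6},
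\]
and likewise with $\nu_k$ and $\nu'_k$ interchanged. Taking $m=\psi$ gives $\|\Gamma\|\le6$.

The operator $\Gamma+\Gamma^*$ is obtained from $\Gamma$ by replacing $\Psi$ with $\Psi-\Psi^*$. Taking $m=\operatorname{Im}\psi$ therefore gives $\|\Gamma+\Gamma^*\|\le C/\ln N$. Differentiating $\|e^{\theta\Gamma}y\|^2$ in $\theta$ proves the bounds on $F^*F$. Since $\Lip\Psi=0$ and $\Lip q_\nu\le C\nu$, we also have $\Lip F\le\vartheta e^{6\vartheta}\Lip\Gamma\le Cr\nu^*$.

\emph{The action of $F$.} By \eqref{psi}, $\|\Psi x-x\|\le N^{-1/3}\|x\|_1$. If $|\nu|\ge N$, then $|\psi(\lambda+2\pi\nu)|\le N^{-1/3}(1+|\lambda|)$, as one sees by treating $|\lambda|\le\pi|\nu|$ and $|\lambda|>\pi|\nu|$ separately. Hence $\|\Psi(xe^{2\pi i\nu t})\|\le N^{-1/3}\|x\|_1$.

For nonnegative multiples $\nu,\nu'$ of $N$, the function $q_\nu q_{\nu'}-\delta_{\nu\nu'}$ is a combination of at most four such exponentials with coefficients at most $1$. So $\|\Psi(q_\nu q_{\nu'}x)-\delta_{\nu\nu'}x\|\le5N^{-1/3}\|x\|_1$, and
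\[
\|\Gamma(xq_{\nu_k})-xq_{\nu'_k}\|+\|\Gamma(xq_{\nu'_k})+xq_{\nu_k}\|\le CrN^{-1/3}\|x\|_1 .
\]
Thus $z(\theta)=x(q_{\nu_k}\cos\theta+q_{\nu'_k}\sin\theta)$ satisfies $\|dz/d\theta-\Gamma z\|\le CN^{-1/6}\|x\|_1$. Duhamel's formula and $\|\Gamma\|\le6$ complete the proof.
\end{proof}

\subsection{Singular innovation in the classes $\omega\le\phi$}

\begin{thm}\label{thmS}
Let $\phi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\phi(s)/s$ nonincreasing and
\[
\int_0^{1/2}\phi(s)^2\ln\frac1s\,\frac{ds}s=\infty .
\]
For all $d,\tau,T$ and $0<\varepsilon\le1$ there is a real Gaussian process $\xi$ whose increments \eqref{incr} are regular and periodically correlated, satisfy $\omega\le\phi$, and have a singular innovation. It has the form \eqref{proc} with $e^{-\varepsilon}\le K\le e^\varepsilon$ and $\omega_K\le\phi$, and this operator $K$ has no triangular factorization.
\end{thm}

\begin{proof}
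\emph{Step 1: choice of scales.} Put $\phi_j=\min(2^{-j},\phi(\delta_j))$. This sequence is positive, nonincreasing and tends to zero. By the equivalence of \eqref{main} and \eqref{series}, $\sum4^j\phi_j^2=\infty$. We thin out the indices, keeping this series divergent.

Group the indices according to the interval $(2^{-i-1},2^{-i}]$ containing $\phi_j$, and keep the last index of each group. The sum over a group is at most $16/3$ times its last term. Next discard the indices with $\phi_j<4^{-j}$, which contribute a finite amount. Finally keep every fifth remaining index, choosing one of the five classes with a divergent sum. We obtain a sequence $j_n$ with
\[
j_{n+1}\ge j_n+5,\qquad\phi_{j_{n+1}}\le\tfrac12\phi_{j_n},\qquad\phi_{j_n}\ge4^{-j_n},\qquad\sum_n4^{j_n}\phi_{j_n}^2=\infty .
\]
By dropping initial terms we can make $j_1$ as large as needed. For a small constant $0<\kappa\le1/2$ set
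\[
s_n=\delta_{j_n},\quad N_n=s_n^{-1/2},\quad\vartheta_n=\kappa2^{j_n}\phi_{j_n},\quad w_n=\cos\vartheta_n+q_{N_n}\sin\vartheta_n .
\]
The $N_n$ are integers, $N_{n+1}\ge N_n^{32}$, $\vartheta_n\le\kappa$, and $\sum\vartheta_n^2=\infty$.

\emph{Step 2: the operator and its modulus.} Let $F_n$ be the filter of Lemma \ref{lemR} with $N=N_n$, $r=1$, $\nu_1=0$, $\nu'_1=N_n$ and $\vartheta=\vartheta_n$. Then
\begin{equation}\label{act}
\|F_nx-xw_n\|\le CN_n^{-1/6}\|x\|_1 .
\end{equation}
For small $\kappa$, Lemma \ref{lemP} applies with $\varepsilon_n=C\kappa\phi_{j_n}$ and $\Lambda_n=CN_n$. The limit $K$ preserves real functions and commutes with $U_1$.

Put $s_0=\infty$ and let $s_{n+1}<s\le s_n$. Then $\sum_{k>n}\varepsilon_k\le C\kappa\phi(s_{n+1})\le C\kappa\phi(s)$. If $n\ge1$, also $s\le s_n\phi(s)/\phi(s_n)\le4^{j_n}s_n\phi(s)$, so
\[
\Lambda_ns\le C4^{j_n}\delta_{j_n}^{1/2}\phi(s).
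\]
Since $4^j\delta_j^{1/2}\to0$, estimate \eqref{mod} gives $\omega_K\le\phi/e$ for small $\kappa$ and large $j_1$. By Lemma \ref{lemK}, $\omega\le\phi$.

\emph{Step 3: a singular product.} The frequencies $N_k$ are so lacunary that the integral over a period of a product of polynomials of degree at most $4$ in distinct $q_{N_k}$ equals the product of their integrals. We have $\int_0^1w_k^2dt=1$ and $\int_0^1q_{N_k}w_k^2dt=\sin2\vartheta_k$. For fixed $m$, each Fourier coefficient of $w_m^2\cdots w_n^2$ is eventually constant in $n$. So these densities converge weakly to a periodic measure $\rho_m$ of mass one per period.

This measure is singular, by Peyri\`ere's argument for Riesz products \cite{Peyriere}. The functions $q_{N_k}$, $k\ge m$, are uniformly bounded. They are uncorrelated both for Lebesgue measure, with mean $0$, and for $\rho_m$, with mean $\sin2\vartheta_k\ge\vartheta_k$. Choose $c_k\ge0$ with $\sum c_k^2<\infty$ and $\sum c_k\vartheta_k=\infty$. A subsequence of the partial sums of $\sum c_kq_{N_k}$ then converges Lebesgue almost everywhere and tends to $+\infty$ almost everywhere for $\rho_m$.

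\emph{Step 4: the innovation is singular.} Fix $y_0\in W_2^1(\R)$ and $m\ge2$, and put $x=Y_{m-1}y_0$. Since $\Lip Y_{m-1}\le CN_{m-1}$, we have $\|U_hx-x\|\le CN_{m-1}|h|\,\|y_0\|_1$. Thus $x\in W_2^1(\R)$ and $\|x\|_1\le CN_{m-1}\|y_0\|_1$.

Put $z_{m-1}=x$ and $z_n=xw_m\cdots w_n$. As $|w_k|\le2$ and $|w'_k|\le CN_k$, we get $\|z_{n-1}\|_1\le C2^nN_{n-1}^2\|y_0\|_1$ for $n\ge m$. By \eqref{act} and $N_{n-1}^2\le N_n^{1/16}$,
\[
\|F_nz_{n-1}-z_n\|\le C2^nN_n^{-1/10}\|y_0\|_1 .
\]
This is summable. Lemma \ref{lemP} therefore produces a function $y^{(m)}$, and $y^{(m)}\to y_0$ as $m\to\infty$. By \eqref{lim} and the continuity of $x$, the measure $\mu_{X(y^{(m)})}$ equals $|x|^2\rho_m$, which is singular.

The vectors $v\in H$ with singular $\mu_v$ form a closed subspace. It contains $X(y_0)$ for all $y_0\in W_2^1(\R)$, so it is all of $H$. In particular there is no Wiener innovation, and by Lemma \ref{lemK} no triangular factorization.
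\end{proof}

For such a process the optimal forecast of any functional changes continuously as observations arrive, but its mean square error has derivative zero at almost every observation time.

\subsection{Infinite multiplicity in the class $\omega(s)\le C/\ln(1/s)$}

\begin{thm}\label{thmI}
There is an absolute constant $C$ with the following property. For all $d,\tau,T$ and $0<\varepsilon\le1$ there is a real Gaussian process of the form \eqref{proc}, with $e^{-\varepsilon}\le K\le e^\varepsilon$, whose increments \eqref{incr} are regular and periodically correlated, have infinite multiplicity, and satisfy
\[
\omega(s)\le\frac{C}{\ln(T/s)},\qquad0<s\le T/2 .
\]
\end{thm}

\begin{proof}
Choose a large integer $N_1\ge64$ and put $N_{n+1}=N_n^2$, so that $n\le N_n^{1/6}$. Let $F_n$ be the filter of Lemma \ref{lemR} with
\[
N=N_n,\qquad r=n,\qquad\nu_k=kN_n,\qquad\nu'_k=kN_{n+1},\qquad\vartheta=\pi/2 .
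\]
For large $N_1$, Lemma \ref{lemP} applies with $\varepsilon_n=C/\ln N_n$ and $\Lambda_n=CN_n^3$. Put $s_0=1/2$ and $s_n=N_n^{-6}$. For $s_{n+1}<s\le s_n$, Lemma \ref{lemK} and \eqref{mod} give
\[
\omega(s)\le C\Big(\sqrt s+\frac1{\ln N_{n+1}}\Big)\le\frac C{\ln(1/s)} .
\]

Let $x(t)=e^{-|t|}$ and fix $k\ge1$. The functions $z_n=xq_{kN_{n+1}}$ satisfy $\|F_nz_{n-1}-z_n\|\le CN_n^{-1/6}$ for $n\ge k$. Let $y_k$ be the corresponding limit in Lemma \ref{lemP}. By \eqref{lim} and the Riemann--Lebesgue lemma,
\[
\langle\Pi(J)X(y_k),X(y_l)\rangle=\lim_n\int_Jx^2q_{kN_{n+1}}q_{lN_{n+1}}\,dt=\delta_{kl}\int_Jx^2dt
\]
for every bounded interval $J$. Hence \eqref{mult} holds for every $M$.
\end{proof}

\section{Conclusions}

Let $\phi$ be positive and nondecreasing, with $\phi(s)/s$ nonincreasing. Theorems \ref{thmW} and \ref{thmS} and Corollary \ref{corF} show that the following statements are equivalent.
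\begin{enumerate}
\item The integral $\int_0^{1/2}\phi(s)^2\ln(1/s)\,ds/s$ is finite.
\item Every nondeterministic centred scalar mean-square continuous process with $\omega\le\phi$ has a Wiener innovation.
\item For given $d,\tau,T$, all regular periodically correlated increments \eqref{incr} of real Gaussian processes that satisfy $\omega\le\phi$ have a Wiener innovation.
\item Every bounded positive invertible operator $K$ on $L_2(\R)$ with $\omega_K\le\phi$ has a triangular factorization.
\end{enumerate}

Under condition \eqref{main}, extrapolation of nondeterministic periodically correlated increments from the infinite past takes the same form as in the stationary case, with one noise and a periodic kernel. The kernel is shown to exist; we do not give a closed formula for it.

The condition is exact for classes defined by a bound on $\omega$. It is not claimed to be necessary for an individual process. For the multiplicity we found the critical order $1/\ln(1/s)$, and the critical constant remains open.

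\begin{thebibliography}{99}

\bibitem{Bessonov} R. V. Bessonov, Wiener--Hopf operators admit triangular factorization, arXiv:1805.08115, 2018.

\bibitem{Cramer} H. Cram\'er, Stochastic processes as curves in Hilbert space, \emph{Theory Probab. Appl.} 9 (1964), 169--179.

\bibitem{Davidson} K. R. Davidson, \emph{Nest Algebras}, Pitman Research Notes in Mathematics 191, 1988.

\bibitem{DM} I. I. Dubovets'ka and M. P. Moklyachuk, Extrapolation of periodically correlated stochastic processes observed with noise, \emph{Theory Probab. Math. Statist.} 88 (2014), 67--83.

\bibitem{Getoor} R. K. Getoor, The shift operator for non-stationary stochastic processes, \emph{Duke Math. J.} 23 (1956), 175--187.

\bibitem{Gladyshev} E. G. Gladyshev, Periodically and almost-periodically correlated random processes with a continuous time parameter, \emph{Theory Probab. Appl.} 8 (1963), 173--177.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.

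\bibitem{Hanner} O. Hanner, Deterministic and non-deterministic stationary random processes, \emph{Ark. Mat.} 1 (1950), 161--177.

\bibitem{Hida} T. Hida, Canonical representations of Gaussian processes and their applications, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A} 33 (1960), 109--155.

\bibitem{Hitsuda} M. Hitsuda, Representation of Gaussian processes equivalent to Wiener process, \emph{Osaka J. Math.} 5 (1968), 299--312.

\bibitem{Jayram} T. S. Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, in \emph{APPROX--RANDOM 2009}, Springer, 562--573.

\bibitem{KLS} Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev, On the question of absolute continuity and singularity of probability measures, \emph{Math. USSR-Sb.} 33 (1977), 203--221.

\bibitem{Kakutani} S. Kakutani, On equivalence of infinite product measures, \emph{Ann. of Math.} 49 (1948), 214--224.

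\bibitem{KM} G. Kallianpur and V. Mandrekar, Multiplicity and representation theory of purely nondeterministic stochastic processes, \emph{Theory Probab. Appl.} 10 (1965), 553--581.

\bibitem{Karhunen} K. Karhunen, \"Uber die Struktur station\"arer zuf\"alliger Funktionen, \emph{Ark. Mat.} 1 (1950), 141--160.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.

\bibitem{Larson} D. R. Larson, Nest algebras and similarity transformations, \emph{Ann. of Math.} 121 (1985), 409--427.

\bibitem{LM} M. Luz and M. Moklyachuk, Estimation problem for continuous time stochastic processes with periodically correlated increments, arXiv:2304.12220, 2023.

\bibitem{MMS} A. Makagon, A. G. Miamee and H. Salehi, Continuous time periodically correlated processes: spectrum and prediction, \emph{Stochastic Process. Appl.} 49 (1994), 277--295.

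\bibitem{Peyriere} J. Peyri\`ere, \'Etude de quelques propri\'et\'es des produits de Riesz, \emph{Ann. Inst. Fourier} 25 (1975), no. 2, 127--169.

\bibitem{Rozanov} Yu. A. Rozanov, \emph{Stationary Random Processes}, Holden-Day, 1967.

\bibitem{TT} D. Tj{\o}stheim and J. B. Thomas, Linear time-invariant transformations of some nonstationary random processes, \emph{Quart. Appl. Math.} 34 (1976), 113--117.

\end{thebibliography}

\end{document}
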